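# The t-Statistic Process in Nonparametric Series Estimation with a Cross-Validated Number of Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kang (2017) gives a functional central limit theorem for series t-statistics indexed by fractions of a deterministic number of terms. This paper allows that number to be chosen on the same sample by leave-one-out cross-validation, GCV or AIC, even when the choice is not asymptotically deterministic. I assume a nested basis, a diverging selected number of terms, errors with four conditional moments, and rate and regularity conditions. Under a non-alignment condition on the regression function, the bias-centered t-statistics are uniformly close to a Gaussian process, and the selected number of terms is asymptotically equivalent to an index independent of that process. With homoskedastic errors, non-alignment holds if the standardized bias of the competing models is $O(K^{1/2-\gamma})$ for some $\gamma>0$. The conclusion can fail at $\gamma=0$. For power series with a positive Lipschitz design density and a Hölder error variance, non-alignment holds at almost every point, whatever the regression function. Under further conditions on the approximation error, confidence intervals with the normal critical value are asymptotically exact after selection.

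Keywords: Nonparametric series regression, Cross-validation, Post model selection inference, Undersmoothing.

JEL classification: C12, C14.

## 1 Introduction

This paper concerns inference on $g_0(x)$ at a point $x$, given an i.i.d. sample from

$$y_i=g_0(x_i)+\varepsilon_i,\qquad E(\varepsilon_i|x_i)=0. \tag{1.1}$$

Let $T_n(K)$ be the t-statistic of the least squares estimator with $K$ series terms. Theorem 3.1 of Kang (2017) states that the process $T_n(\lfloor\pi\bar K\rfloor)$, $\pi\in[\underline\pi,1]$, converges weakly to a Gaussian process plus a bounded bias. There $\bar K$ is deterministic. In applications the number of terms is usually tied to a value $\widehat K$ chosen by cross-validation. Kang (2017, Section 6) asks whether normality survives this choice, even when bias is negligible.

The classical argument for a random index requires $\widehat K/K_n\xrightarrow{p}1$ for a deterministic sequence $K_n$. This can fail for smooth $g_0$ (Proposition 3.2), so I use a different mechanism.

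For intuition, suppose the estimated orthonormal coefficients are $\beta_l+\xi_l/\sqrt n$ with independent standard normal $\xi_l$. The cross-validation criteria of two models $K<L$ then differ by about

$$\sum_{K<l\le L}\{(\sqrt n\beta_l+\xi_l)^2-2\}.$$

The covariance of this sum with $T_n(L)$ is twice the difference of the two biases, measured in standard errors. Its standard deviation is at least $\sqrt{2(L-K)}$. Comparisons between models of substantially different size are therefore almost uncorrelated with the t-statistics, unless the standardized bias is as large as $\sqrt K$.

I prove four results. All concern nested bases, a diverging $\widehat K$, and the moment, rate and regularity conditions of Assumption 3.2.

1. Under a non-alignment condition, the centered t-statistics over a range of $K$ with arbitrarily different rates are uniformly close to a Gaussian process $G$. Moreover $\widehat K/\widetilde K\xrightarrow{p}1$ for an index $\widetilde K$ independent of $G$ (Theorem 3.1). If variances and correlations vary regularly in $K$, Kang's limit holds with $\widehat K$ in place of $\bar K$ (Corollary 3.1).
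2. If the error variance is locally regular, non-alignment follows from a standardized bias of order $K^{1/2-\gamma}$. For pointwise bounded orthonormal bases with variance of order $K$, it also holds at almost every $x$ with no condition on the bias (Proposition 3.1).
3. The exponent $1/2$ cannot be attained. At that exponent, a fixed smooth $g_0$ produces a limit that is not standard normal along a subsequence (Proposition 3.2).
4. With a stronger approximation condition, the usual interval is asymptotically exact for the selected pseudo-true value. Under further conditions on the decay of the approximation error, it is exact for $g_0(x)$ once $\widehat K$ is inflated by a diverging factor (Section 4).

### 1.1 Related literature

Asymptotic normality for deterministic $K$ is developed in Newey (1997), Belloni et al. (2015) and Chen and Christensen (2015). Cattaneo, Masini and Underwood (2022) give Gaussian couplings for series estimators of deterministic dimension. Li (1987) and Andrews (1991) prove risk optimality of cross-validation, which does not determine the law of $T_n(\widehat K)$.

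The closest work is Kang (2021), the published version of Kang (2017). It approximates the maximal t-statistic over a growing deterministic set, and obtains conservative post-selection intervals by enlarging the critical value. Its Remark 2.1 proposes ranges built from the cross-validated choice and leaves their theory open. Armstrong and Kolesár (2018) make a similar enlargement for kernel estimators. Chen, Christensen and Kankanala (2021) construct honest bands around a Lepski-type choice, also with enlarged critical values. These methods protect against arbitrary selection rules or hold uniformly over function classes. I treat specific rules and a fixed distribution, and obtain the exact limit.

Eastwood and Gallant (1991) design adaptive truncation rules that preserve normality. Qiu, Luedtke and Carone (2020) treat root-$n$ functionals after cross-validation. Leeb and Pötscher (2005) explain why normality generally fails after selection in fixed dimension. Random walk and Brownian descriptions of selection criteria appear in Woodroofe (1982) and Maillard (2021). Hall and Horowitz (2013) also set aside exceptional evaluation points, for a different purpose. I know of no earlier limit theorem for the t-statistic process around a cross-validated index that does not concentrate.

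Section 2 sets up the model, Section 3 contains the distribution theory, Section 4 treats confidence intervals, and Section 5 concludes. Proofs are in Appendix A.

### 1.2 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, and the $L^2$ norm of a function under the law of $x_i$. The $L^2$ inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_F$ is the Frobenius norm. Put $X=(x_1,\dots,x_n)$ and $f(X)=(f(x_1),\dots,f(x_n))'$. The relations $\lesssim$ and $\asymp$ hold up to constants free of $n$ and of the numbers of terms. The abbreviation w.p.a.1 means "with probability approaching one".

## 2 Model framework and estimation

The distribution of $(y_i,x_i)$ is fixed, $\|g_0\|<\infty$, and $\sigma^2(t)=E(\varepsilon_i^2|x_i=t)$. Let $p_1,p_2,\dots$ be a fixed sequence that is linearly independent in $L^2$. As in Kang (2017), $\widehat g_K$ is the least squares fit on the first $K$ functions, so the models are nested. Its residuals are $\widehat\varepsilon_{Ki}$ and its leverages are $h_{Ki}$.

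The fit is unchanged if the basis is replaced by its Gram–Schmidt orthonormalization $\phi_1,\phi_2,\dots$ in $L^2$. Let $\Phi_K=(\phi_1,\dots,\phi_K)'$, and let $\mathcal P_K$ be the projection on the span of these functions. Define

$$g_K=\mathcal P_Kg_0=\sum_{l\le K}\beta_l\phi_l,\quad r_K=g_0-g_K,\quad c_K=\|r_K\|,\quad \zeta_K=\sup_t\|\Phi_K(t)\|.$$

At the point $x$, put $\theta_0=g_0(x)$, $\theta_K=g_K(x)$, and

$$v_K=\|\Phi_K(x)\|^2,\qquad \omega_K=v_K^{-1/2}\Phi_K(x)'\Phi_K,\qquad V_K=v_K\|\sigma\omega_K\|^2.$$

Then $\|\omega_K\|=1$, and $V_K$ is the usual sandwich variance. The t-statistic, its conditional bias and its population bias are

$$T_n(K)=\frac{\sqrt n(\widehat g_K(x)-\theta_0)}{V_K^{1/2}},\qquad \nu_n(K)=E[T_n(K)|X],\qquad \bar\nu_n(K)=\frac{\sqrt n(\theta_K-\theta_0)}{V_K^{1/2}}.$$

Let $G=(G_K)_{K\ge1}$ be a centered Gaussian sequence with covariance

$$\Sigma(K,L)=\frac{\langle\sigma\omega_K,\sigma\omega_L\rangle}{\|\sigma\omega_K\|\,\|\sigma\omega_L\|}.$$

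The selected number $\widehat K$ minimizes, over a set $\mathcal K_n$, the criterion

$$\mathrm{Cr}(K)=\sum_{i=1}^n(1+d_{Ki})\widehat\varepsilon_{Ki}^2. \tag{2.1}$$

Here $1+d_{Ki}$ equals $(1-h_{Ki})^{-2}$ for leave-one-out cross-validation, $(1-K/n)^{-2}$ for GCV, and $e^{2K/n}$ for AIC.

## 3 Asymptotic distribution

### 3.1 Weak convergence of the t-statistic process after selection

Let $\bar K=\bar K(n)$ be a deterministic bound on the size of all fitted models.

**Assumption 3.1.** *(Set of number of series terms) The set $\mathcal K_n\subset\{1,\dots,\bar K\}$ is deterministic, and the ratios of its consecutive elements are bounded by a constant. There are deterministic $\underline k_n\le\bar k_n$ with $\underline k_n\to\infty$ such that $\widehat K\in\mathcal K_n^\circ\equiv\mathcal K_n\cap[\underline k_n,\bar k_n]$ w.p.a.1.*

The choice $\mathcal K_n=\{1,\dots,\bar K\}$ is allowed. One may always take $\bar k_n=\bar K$, so the last sentence asks only that $\widehat K\xrightarrow{p}\infty$. Under the next assumption, this is automatic if $\max\mathcal K_n\to\infty$ and $g_0$ is not a finite combination of basis functions (Lemma 5).

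**Assumption 3.2.** *(Regularity conditions) For some constants $\gamma\in(0,1/2]$ and $\eta,C_1>0$:*

*(i) The data are i.i.d. from (1.1), $\inf_t\sigma^2(t)>0$, and $\sup_tE(\varepsilon_i^4|x_i=t)<\infty$.*

*(ii) $\zeta_{\bar K}^2(\log n)^{120}/n\to0$.*

*(iii) $\zeta_{2K}^2c_K^2\lesssim K^{1-\gamma}$.*

*(iv) $v_K\asymp K^{2\eta}$.*

*(v) $\|(I-\mathcal P_L)(\sigma^2\phi_l)\|\le C_1l^{C_1}L^{-\gamma}$ for all $l,L$.*

Part (ii) is the standard rate condition up to a power of $\log n$, which I have not optimized. When $\zeta_K^2\lesssim K$, part (iii) requires only $c_K\lesssim K^{-s}$ for some $s>0$. Part (iv) corresponds to Assumption 3.3(ii) of Kang (2017). Part (v) holds for every basis under homoskedasticity. Every condition involving $\gamma$ in this paper weakens as $\gamma$ decreases, so I use a common value.

**Assumption 3.3.** *(Non-alignment) For all $J\le\bar K$ and all $K<L$ in $\mathcal K_n^\circ$,*

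$$\sqrt n\,|\langle\sigma^2\omega_J,g_L-g_K\rangle|\lesssim(J\wedge L)^{-\gamma}\{\sqrt L+\sqrt n\|g_L-g_K\|\}.$$

By Cauchy–Schwarz, this inequality always holds with $\gamma=0$. The assumption asks for some polynomial gain over that bound. Section 3.2 gives sufficient conditions.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, and let $k_n\le\bar K$ be any deterministic sequence with $k_n\to\infty$. On an extended probability space there are, for each $n$, a copy of $G$ and a random $\widetilde K\in\mathcal K_n$ such that $G$ is independent of $(X,\widetilde K)$ and*

$$\widehat K/\widetilde K\xrightarrow{p}1,\qquad \max_{k_n\le K\le\bar K}|T_n(K)-\nu_n(K)-G_K|\xrightarrow{p}0. \tag{3.1}$$

*Assumption 3.2(v) is not needed if $k_n\wedge\underline k_n\ge\bar K^\gamma$.*

The theorem needs no limit for the covariance, and the bias may diverge. It does not require $\widehat K$ to have a deterministic order of magnitude. To substitute $\widehat K$ into the process, I add the condition

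$$v_L/v_K\to1\quad\text{whenever }K\to\infty\text{ and }L/K\to1. \tag{3.2}$$

**Corollary 3.1.** *Let Assumptions 3.1–3.3 and (3.2) hold. Let $a_n\ge1$ be deterministic with $a_n\widehat K\le\bar K$ w.p.a.1. Put $\widehat K_\pi=\lfloor\pi a_n\widehat K\rfloor$ for $\pi\in\Pi=[\underline\pi,1]$, where $\underline\pi>0$.*

1. *$T_n(\widehat K_1)-\nu_n(\widehat K_1)\xrightarrow{d}N(0,1)$.*
2. *Suppose also that $\Sigma(\lfloor\pi_1t\rfloor,\lfloor\pi_2t\rfloor)$ converges as $t\to\infty$ for all $\pi_1,\pi_2\in\Pi$. Let $\mathbb T$ be the centered Gaussian process with the limiting covariance. Then*

$$T_n(\widehat K_\pi)-\nu_n(\widehat K_\pi)\Rightarrow\mathbb T(\pi)\quad\text{in }\ell^\infty(\Pi). \tag{3.3}$$

**Remark 3.1** (Deterministic case). If $\mathcal K_n=\{\bar K\}$ and $a_n=1$, Assumption 3.3 is void and Assumption 3.2(v) is unnecessary. Then (3.3) is the conclusion of Theorem 3.1 of Kang (2017), centered at the exact conditional bias. The two sets of hypotheses are not nested. Mine include fourth moments, extra logarithms and a different approximation condition, but no bound on the bias or on the uniform approximation error.

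### 3.2 The non-alignment condition

The sufficient conditions below use the local regularity condition

$$\|(\sigma^2-\sigma^2(x))\omega_K\|\lesssim K^{-\gamma}, \tag{3.4}$$

which is trivial under homoskedasticity.

**Proposition 3.1.** *Under Assumption 3.2(i) and (3.4), each of the following implies Assumption 3.3:*

*(a) $|\bar\nu_n(K)|\lesssim K^{1/2-\gamma}$ for $\underline k_n\le K\le\bar k_n$;*

*(b) $|\theta_L-\theta_K|\lesssim L^{-\gamma}v_L^{1/2}\|g_L-g_K\|$ for all $K<L$.*

*For every $g_0\in L^2$, condition (b) holds with $\gamma=1/8$ at almost every $x$ such that $\sup_l|\phi_l(x)|<\infty$ and $v_K\asymp K$. Here "almost every" refers to the law of $x_i$, and the constant may depend on $x$.*

For power series this yields a pivotal limit under primitive conditions. Below, $W$ is a standard Brownian motion.

**Corollary 3.2.** *Let $p_l(t)=t^{l-1}$, and let $x_i$ have a Lipschitz density on $[-1,1]$ that is bounded away from zero. Suppose that Assumption 3.2(i) holds, $\sigma^2$ is Hölder continuous, and $0<c_K\lesssim K^{-s}$ for some $s>1/2$. Let $\mathcal K_n=\{1,\dots,\bar K\}$ with $\bar K\to\infty$ and $\bar K\le n^{1/2-\gamma}$. Then, for almost every $x$,*

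$$T_n(\lfloor\pi\widehat K\rfloor)-\nu_n(\lfloor\pi\widehat K\rfloor)\Rightarrow W(\pi)/\sqrt\pi\quad\text{in }\ell^\infty(\Pi).$$

The next result shows that exceptional points exist and that the exponent in (a) is sharp.

**Proposition 3.2.** *Let $x_i$ be uniform on $[0,1]$, let $\varepsilon_i\sim N(0,1)$ be independent of $x_i$, and use the cosine basis at $x=0$. Let $\bar K=\lfloor n^{1/10}\rfloor$. Choose $\widehat K$ by leave-one-out cross-validation over the positive integers in $[\pi_0\bar K,\bar K]$, where $\pi_0\in\{0,1/2\}$.*

*There is a $g_0\in C^3[0,1]$ for which Assumptions 3.1 and 3.2, (3.2) and (3.4) hold and, along a subsequence,*

$$\Big(\frac{\widehat K}{\bar K},\ T_n(\widehat K)-\nu_n(\widehat K)\Big)\xrightarrow{d}\Big(\tau,\ \sqrt{\tfrac23}\,\frac{W(\tau)}{\sqrt\tau}+\sqrt{\tfrac13}\,Z\Big). \tag{3.5}$$

*Here $\tau$ maximizes $W$ on $[\pi_0,1]$, and $Z\sim N(0,1)$ is independent of $W$. The second coordinate of the limit has positive mean. When $\pi_0=1/2$, condition (a) holds with $\gamma=0$.*

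**Remark 3.2** (No concentration). When $\pi_0=0$, $\tau$ has the arcsine law, so $\widehat K$ is not asymptotically deterministic. For the same $g_0$, Proposition 3.1 and Corollary 3.1 still give a standard normal limit at almost every $x\in(0,1)$, where $v_K=K+O(1)$. Theorem 3.1 therefore covers cases beyond the random index argument of Anscombe (1952).

## 4 Confidence interval

Write $\widehat g_K(x)=\sum_iw_{Ki}y_i$, and let $\widehat V_K=n\sum_iw_{Ki}^2\widehat\varepsilon_{Ki}^2$ be the sandwich estimator. With $z_{1-\alpha/2}$ the standard normal quantile, define

$$CI=\Big[\widehat g_K(x)\pm z_{1-\alpha/2}(\widehat V_K/n)^{1/2}\Big]\quad\text{at }K=\widehat K_1=\lfloor a_n\widehat K\rfloor.$$

In this section I strengthen Assumption 3.2(iii) to

$$\zeta_{2K}c_K\lesssim K^{-\gamma}. \tag{4.1}$$

**Corollary 4.1.** *Under the conditions of Corollary 3.1(1) and (4.1), $P(\theta_{\widehat K_1}\in CI)\to1-\alpha$. If also $\bar\nu_n(\widehat K_1)\xrightarrow{p}0$, then $P(\theta_0\in CI)\to1-\alpha$.*

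The case $a_n=1$ is the naive post-selection interval. The next result gives a data-dependent undersmoothing rule and assumes nothing about the behavior of $\widehat K$.

**Corollary 4.2.** *Let Assumption 3.2, (3.2), (3.4) and (4.1) hold. Suppose that, for some integer $\ell\ge2$ and all $K$,*

$$0<c_{\ell K}\le c_K/2,\qquad|\theta_K-\theta_0|\lesssim c_K(v_K/K)^{1/2}. \tag{4.2}$$

*Put $K^\star=\min\{K:nc_K^2\le K\}$. If $a_n\to\infty$ and $\mathcal K_n=\{1,\dots,K_n^+\}$ with $K^\star\le K_n^+\le\bar K/a_n$, then $P(\theta_0\in CI)\to1-\alpha$.*

The first part of (4.2) is a version of the polished tail condition of Szabó, van der Vaart and van Zanten (2015). When $v_K\asymp K$, the second part says that the bias at $x$ is at most of the order of the root mean square bias. The factor $a_n$ may diverge arbitrarily slowly.

## 5 Conclusion

For nested series satisfying Assumptions 3.1–3.3 and (3.2), cross-validation affects the centered t-statistics asymptotically as an independent choice of $K$ would. No enlargement of the critical value is then needed for selection, although bias must still be dealt with. The results are pointwise in $x$ and in the distribution of the data. They do not cover non-nested families, such as splines whose knots all move with $K$.

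## A Proofs

Throughout, $n$ is large, and $C,c>0$ are constants that may change from line to line. Write $E_X,P_X$ for conditioning on $X$. Put $g=g_0(X)$, $y=g+\varepsilon$, $\sigma_i^2=\sigma^2(x_i)$ and $\Lambda=\mathrm{diag}(\sigma_i^2)$.

Let $q_1,\dots,q_{\bar K}$ be the Gram–Schmidt orthonormalization of $\phi_1(X),\dots,\phi_{\bar K}(X)$ in $\mathbb R^n$. Define

$$H_K=\sum_{l\le K}q_lq_l',\quad M_K=I-H_K,\quad D_K=\mathrm{diag}(d_{Ki}),\quad \mathrm{pen}_K=y'M_KD_KM_Ky.$$

Thus $\mathrm{Cr}(K)=\|M_Ky\|^2+\mathrm{pen}_K$.

The weight vector $w_K$ is the unique vector in the range of $H_K$ with $w_K'\phi_l(X)=\phi_l(x)$ for $l\le K$. Hence $w_K=H_Kw_L$ for $K\le L$. Put

$$\widehat v_K=n\|w_K\|^2,\qquad S_K=\sqrt n\,w_K'\varepsilon=V_K^{1/2}\{T_n(K)-\nu_n(K)\}.$$

Fix $k_n\to\infty$. A *level* is an integer $j$ with $j_n\equiv\lfloor\log_2k_n\rfloor\le j\le\log_2\bar K$. Let $B_j$ be the set of integers in $[2^j,2^{j+1})\cap[1,\bar K]$, and put

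$$N_j=\max B_j,\qquad \rho_j=\zeta_{2^{j+1}}c_{2^j},\qquad \delta_n=\zeta_{\bar K}\log n/\sqrt n.$$

Since $K\le\zeta_K^2$, Assumption 3.2(ii) gives $\bar K\le n$. It also gives $\delta_n\log^{59}n\to0$.

### A.1 Proof of Theorem 3.1

For independent centered $e_i$ with bounded fourth moments,

$$\mathrm{Var}(e'Ae)\le C\|A\|_F^2,\qquad E(e'Ae+u'e)^4\le C(\|A\|_F^2+\|u\|^2)^2, \tag{A.1}$$

where the second bound requires $A$ to have zero diagonal. The first is a direct expansion. The second follows from two applications of Burkholder's inequality $\|\sum_i Z_i\|_{L^4}^2\le C\sum_i\|Z_i\|_{L^4}^2$ for martingale differences $Z_i$.

I first give five lemmas. Lemma 1 is the Rademacher–Menshov argument.

**Lemma 1.** *Let $m\le3$. Let $F(I_1,\dots,I_m)$ be random vectors indexed by intervals of $\{1,\dots,N\}$ and additive in each argument. Suppose $\sum E\|F(I_1,\dots,I_m)\|^2\le b$ whenever each argument runs through a partition into intervals. Then $E\max\|F\|^2\le C(\log2N)^{2m}b$.*

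*Proof.* Each interval is a disjoint union of at most $C\log2N$ dyadic intervals. By Cauchy–Schwarz, $\max\|F\|^2$ is at most $C(\log2N)^m$ times the sum of $\|F\|^2$ over all dyadic $m$-tuples. The dyadic intervals form at most $C\log2N$ partitions. *Q.E.D.*

**Lemma 2** (Billingsley (1968), Theorem 12.2). *Let $t_0\le\dots\le t_N$, and suppose $E|F_l-F_k|^4\le(t_l-t_k)^2$ for all $k<l$. Then $P(\max_k|F_k-F_0|>z)\le C(t_N-t_0)^2/z^4$ for $z>0$, with $C$ universal.*

Lemmas 3–5 assume Assumption 3.2. Let $\widehat Q$ and $\widehat\Omega$ be the sample means of $\Phi_{\bar K}\Phi_{\bar K}'$ and $\sigma^2\Phi_{\bar K}\Phi_{\bar K}'$, and let $\Omega=E\widehat\Omega$.

**Lemma 3.** *There are events $\mathcal E_n$, determined by $X$, with $P(\mathcal E_n)\to1$, on which*

$$\|\widehat Q-I\|+\|\widehat\Omega-\Omega\|\le\delta_n \tag{A.2}$$

*and, at every level,*

$$\zeta_{N_j}^2\|M_{2^j}g\|^2/n\le j^2\rho_j^2,\qquad\max_{K\in B_j}\|H_Kr_K(X)\|\le j^2\rho_j. \tag{A.3}$$

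*Proof.* The matrix Bernstein inequality (Tropp (2015), Theorem 6.1.1) concerns a sum of independent centered symmetric $d\times d$ matrices with norms at most $b$ and variance norm $v$. It bounds the expected norm of the sum by $\sqrt{2v\log2d}+(b/3)\log2d$. Here $b,v\le C\zeta_{\bar K}^2/n$, so (A.2) holds w.p.a.1.

Next, $\|M_{2^j}g\|^2\le\|r_{2^j}(X)\|^2$, and the right side has mean $nc_{2^j}^2$.

Let $\mathbb G_n$ be the centered empirical process. Since $E[\Phi_Kr_K]=0$, (A.2) gives $\|H_Kr_K(X)\|^2\le2\|\mathbb G_n(\Phi_{N_j}r_K)\|^2$. Also $E\|\mathbb G_n(\Phi_{N_j}f)\|^2\le\zeta_{N_j}^2\|f\|^2$ for any $f$. Apply Lemma 1 to the orthogonal pieces $\beta_l\phi_l$, $2^j<l\le N_j$, followed by $r_{N_j}$. This gives

$$E\max_{K\in B_j}\|\mathbb G_n(\Phi_{N_j}r_K)\|^2\le Cj^2\rho_j^2.$$

By Markov's inequality, the probability that (A.2) holds and (A.3) fails is at most $C\sum_{j\ge j_n}j^{-2}\to0$. *Q.E.D.*

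All conditional bounds below are uniform over $X\in\mathcal E_n$. On this event $h_{Ki}\le2\zeta_K^2/n\le\delta_n^2$ and $\widehat v_K\le2v_K$. For all three criteria, $D_K$ is nonnegative and nondecreasing in $K$, with $\|D_K\|\le C\zeta_K^2/n$ and $\mathrm{tr}D_K\le CK$.

Since $H_Kg=g_K(X)+H_Kr_K(X)$, (A.3) and Assumption 3.2(iii) give

$$\|(H_L-H_K)g-(g_L-g_K)(X)\|\le CL^{1/2-\gamma/3},\qquad k_n\le K<L\le\bar K. \tag{A.4}$$

**Lemma 4.** *Let $R_{1K}=\sum_ih_{Ki}(\varepsilon_i^2-\sigma_i^2)$ and $R_{2K}=\mathrm{pen}_K-E_X\mathrm{pen}_K$. At every level, $E_X\mathrm{pen}_K\le CK$ for $K\in B_j$, and*

$$E_X\max_{K\in B_j}(R_{1K}^2+R_{2K}^2)\le Cj^62^j\delta_n^2.$$

*Proof.* Put $N=N_j$ and $u=M_{2^j}g$. Then $M_Kg=M_Ku$, and $\|D_N\|\|u\|^2\le Cj^2\rho_j^2\le C2^j$. Hence

$$E_X\mathrm{pen}_K\le C\,\mathrm{tr}D_K+\|D_N\|\|u\|^2\le CK.$$

For an interval $I\subset\{1,\dots,N+1\}$, define $H_I$ and $D_I$ by summing over its elements as follows. An element $l\le N$ contributes $q_lq_l'$ and $D_l-D_{l-1}$, with $D_0=0$. The element $N+1$ contributes $M_N$ and $0$. Then $H_K$ and $M_K$ are of the form $H_I$, and $D_K$ is of the form $D_I$.

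Summing over arbitrary partitions, (A.1) and orthogonality give

$$\sum_I\mathrm{Var}_X\Big(\sum_i(H_I)_{ii}\varepsilon_i^2\Big)\le C\sum_ih_{Ni}^2\qquad(I\subset\{1,\dots,N\}),$$

$$\sum_{I_1,I_2,I_3}\mathrm{Var}_X(\varepsilon'H_{I_1}D_{I_2}H_{I_3}\varepsilon)\le C\sum_{I_2}\|D_{I_2}\|_F^2\le C\|D_N\|_F^2,$$

$$\sum_{I_1,I_2,I_3}\mathrm{Var}_X(\varepsilon'H_{I_1}D_{I_2}H_{I_3}u)\le C\sum_{I_3}\|D_NH_{I_3}u\|^2\le C\|D_N\|^2\|u\|^2.$$

Each right side is at most $C2^j\delta_n^2$. Apply Lemma 1 to the centered variables. *Q.E.D.*

**Lemma 5.** *(a) There is a constant $C_0$ with the following property. If $K<L$ are functions of $X$ with $L\in\mathcal K_n$ and $L\ge k_n$, then*

$$P(\widehat K\le K,\ \|(H_L-H_K)g\|^2>C_0L)\to0.$$

*(b) If $\mathcal K_n$ has bounded consecutive ratios, $\max\mathcal K_n\to\infty$, and $c_K>0$ for all $K$, then $\widehat K\xrightarrow{p}\infty$.*

*Proof.* If $\widehat K\le K$, then $\|M_Ky\|^2\le\mathrm{Cr}(\widehat K)\le\mathrm{Cr}(L)$. Therefore

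$$\|(H_L-H_K)y\|^2\le\mathrm{pen}_L. \tag{A.5}$$

For (a), both $\mathrm{pen}_L$ and $\|H_L\varepsilon\|^2$ have conditional mean $O(L)$ and conditional variance $o(L^2)$. So both are at most $C_0L/4$ w.p.a.1, for a suitable $C_0$. Then (A.5) implies $\|(H_L-H_K)g\|^2\le C_0L$.

For (b), fix $K$. Assumption 3.2(iii) gives $c_L\to0$, so $g_{L_0}\ne g_K$ for some fixed $L_0>K$. If $\mathcal K_n$ has an element at most $K$, it also has an element $L\in[L_0,CL_0]$. The left side of (A.5) is then at least $n(\|g_{L_0}-g_K\|^2+o_p(1))$. The right side is at most $\|D_L\|\|y\|^2=O_p(1)$. *Q.E.D.*

*Proof of Theorem 3.1.* Decreasing $k_n$ if necessary, assume $k_n\le\underline k_n$. Put $\Delta_j=2^{j/2}j^{-3}$, which is increasing for $j\ge9$.

**Step 1: Discarding underfitted models.** Let $K_*$ be the smallest $K\in\mathcal K_n^\circ$ such that $\|(H_L-H_K)g\|^2\le C_0L$ for all larger $L\in\mathcal K_n^\circ$. Put $\mathcal A=\mathcal K_n^\circ\cap[K_*,\infty)$. Applying Lemma 5(a) to the predecessor of $K_*$, when there is one, shows that $\widehat K\in\mathcal A$ w.p.a.1.

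Because consecutive ratios are bounded, every integer $K\in[K_*,\max\mathcal A]$ satisfies

$$t_K\equiv K+\|(H_K-H_{K_*})g\|^2\le CK. \tag{A.6}$$

Let $\mathrm{off}(\cdot)$ set the diagonal of a matrix to zero. For these $K$ define

$$U_K=\varepsilon'\mathrm{off}(H_K-H_{K_*})\varepsilon+2g'(H_K-H_{K_*})\varepsilon,\qquad m_K=E_X(y'H_Ky-\mathrm{pen}_K).$$

Up to a term free of $K$,

$$-\mathrm{Cr}(K)=m_K+U_K+R_{1K}-R_{2K}. \tag{A.7}$$

By Lemma 4, $|R_{1K}-R_{2K}|\le\Delta_j$ for all levels $j$ and all $K\in B_j$, outside an event of probability at most $C\delta_n^2\sum_jj^{12}\to0$.

Given $X$, let $(\Gamma_K)_{K\in\mathcal A}$ be centered Gaussian with the covariance of $(U_K)$, and let $G$ be independent of $\Gamma$. Put $S_K^G=V_K^{1/2}G_K$. Steps 2–5 couple $(U,S)$ with $(\Gamma,S^G)$.

**Step 2: Discretization.** By (A.1), the increments of $U$ and $\Gamma$ between $K<L$ have fourth moments at most $C(t_L-t_K)^2$. The same holds for $S$ and $S^G$, with $v_K+\widehat v_K$ in place of $t_K$.

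Split $\mathcal A\cap B_j$ into at most $Cj^{14}$ consecutive cells on which $t_K$ varies by at most $2^jj^{-14}$. Call their smallest elements *$U$-nodes*. Likewise split $B_j$ into at most $Cj^{14}$ cells on which $v_K+\widehat v_K$ varies by at most $v_{2^j}j^{-14}$. Call their smallest elements *$S$-nodes*. These splittings exist by (A.6) and Assumption 3.2(iv).

By Lemma 2, outside an event of probability at most $C\sum_{j\ge j_n}j^{14}j^{-28}j^{12}\to0$, the following holds in every cell:

- $U$ and $\Gamma$ are within $\Delta_j$ of their values at the node.
- $S$ and $S^G$ are within $v_{2^j}^{1/2}j^{-3}$ of their values at the node.

For a node $a$ located at $K\in B_j$, put $\lambda_a=j^4$ and

$$(Y_a,Y_a^G)=\begin{cases}2^{-j/2}(U_K,\Gamma_K)&\text{for a }U\text{-node},\\ v_{2^j}^{-1/2}(S_K,S_K^G)&\text{for an }S\text{-node}.\end{cases}$$

Then $\sum_a\lambda_a\le C\log^{19}n$. We can write $Y_a=\varepsilon'A_a\varepsilon+u_a'\varepsilon$, where $A_a$ is symmetric with zero diagonal and vanishes for $S$-nodes. The definitions and the leverage bound give

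$$\|A_a\|_F+\|u_a\|\le C,\quad\|A_a\|\le2^{-j/2},\quad u_a=H_Ku_a,\quad \iota_{ai}\equiv(A_a^2)_{ii}+u_{ai}^2\le C\delta_n^2. \tag{A.8}$$

**Step 3: Interactions between nodes.** Let $a,b$ be nodes of levels $j\le j'$. I claim that

$$\|A_a\Lambda A_b\|_F+\|A_b\Lambda u_a\|+\|A_a\Lambda u_b\|+|E_XY_aY_b-E_XY_a^GY_b^G|\le C(2^{-cj'}+\delta_n). \tag{A.9}$$

The first two terms are at most $C2^{-j'/2}$ by (A.8). The last term is zero for two $U$-nodes, and is $O(\delta_n)$ for two $S$-nodes by (A.2). For nodes of different kinds it equals $|u_a'\Lambda u_b|$. It remains to bound this quantity and $\|A_a\Lambda u_b\|$. Put $\kappa=\gamma/(4C_1+4)$.

*Case $j\ge\kappa j'$.* Here $\|A_a\Lambda u_b\|\le C2^{-\kappa j'/2}$.

For nodes of different kinds, let the $S$-node be at $J$ and the $U$-node at $L$. We may assume $L>K_*$, since $U_{K_*}=0$. By (A.2), (A.4) and (A.6), $\sqrt n\|g_L-g_{K_*}\|\le C\sqrt L$. Using (A.2) and (A.4) again,

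$$v_J^{-1/2}\sqrt n\,w_J'\Lambda(H_L-H_{K_*})g=\sqrt n\langle\sigma^2\omega_J,g_L-g_{K_*}\rangle+O(\delta_n\sqrt L+L^{1/2-\gamma/3}).$$

Assumption 3.3 now gives $|u_a'\Lambda u_b|\le C(2^{-\gamma j/3}+\delta_n)$, which suffices.

*Case $j<\kappa j'$.* Let $a$ be located at $K$, and put $L=\lceil2^{j'/2}\rceil$. Then $\|H_Lu_b\|\le C2^{-cj'}$. For an $S$-node this follows from $\|H_Lu_b\|^2=\widehat v_L/v_{2^{j'}}$ and Assumption 3.2(iv). For a $U$-node, $H_Lu_b=0$ if $L\le K_*$, and otherwise (A.6) applies.

Take unit vectors $n^{-1/2}f(X)$ and $n^{-1/2}f_*(X)$ in the ranges of $H_K$ and $H_{\bar K}-H_L$, where $f=\mathcal P_Kf$ and $f_*=\mathcal P_{\bar K}f_*$. By (A.2), $\|f\|\le2$, $\|f_*\|\le2$ and $\|\mathcal P_Lf_*\|\le2\delta_n$. Hence, by (A.2) and Assumption 3.2(v),

$$n^{-1}|f(X)'\Lambda f_*(X)|\le2\|(I-\mathcal P_L)(\sigma^2f)\|+C\delta_n\le C(K^{C_1+1}L^{-\gamma}+\delta_n).$$

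The choice of $\kappa$ gives $K^{C_1+1}L^{-\gamma}\le C2^{-\gamma j'/4}$. Splitting $u_b=H_Lu_b+(H_{\bar K}-H_L)u_b$, we obtain

$$\|H_K\Lambda u_b\|\le C(2^{-cj'}+\delta_n).$$

This bounds $|u_a'\Lambda u_b|$, because $u_a=H_Ku_a$. It also bounds $\|A_a\Lambda u_b\|$, because for a $U$-node $2^{j/2}A_a$ differs from $H_K-H_{K_*}$ by a diagonal matrix of norm at most $\delta_n^2$. This proves (A.9).

Assumption 3.2(v) is used only in the second case. That case does not occur for large $n$ if $k_n\ge\bar K^\gamma$.

**Step 4: Normal approximation.** This step combines Lindeberg replacement for multilinear forms (Rotar' (1979)) with Gaussian integration by parts, as in Nourdin, Peccati and Reinert (2010).

Let $\xi$ have independent $N(0,\lambda_a^{-2})$ coordinates, independent of everything else given $X$. For a Borel set $\mathcal B$, put $f(z)=P_X(z+\xi\in\mathcal B)$. Differentiating the normal density gives

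$$|\partial_{ab}f|\le C\lambda_a\lambda_b,\qquad|\partial_{abb'}f|\le C\lambda_a\lambda_b\lambda_{b'}.$$

Let $Y^e$ be $Y$ with $\varepsilon$ replaced by an independent $e\sim N(0,\Lambda)$. Make the replacement one coordinate at a time. Each $Y_a$ is affine in the $i$th error. Its slope is independent of that error and has $L^4$ norm at most $C\iota_{ai}^{1/2}$. The first two moments of $\varepsilon_i$ and $e_i$ agree, so Taylor's formula, Jensen's inequality and (A.8) give

$$|E_Xf(Y)-E_Xf(Y^e)|\le C\sum_i\Big(\sum_a\lambda_a\iota_{ai}^{1/2}\Big)^3\le C\Big(\sum_a\lambda_a\Big)^3\max_a\sum_i\iota_{ai}^{3/2}\le C\delta_n\log^{57}n.$$

Since $A_a$ has zero diagonal, integration by parts gives $E_X[Y_a^eF(Y^e)]=\sum_bE_X[\Theta_{ab}\partial_bF(Y^e)]$ for smooth $F$ with bounded gradient, where

$$\Theta_{ab}=(A_ae+u_a)'\Lambda(2A_be+u_b).$$

The mean of $\Theta_{ab}$ is $E_XY_aY_b$. Its standard deviation is at most a constant times the sum of the first three terms in (A.9).

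Take $Y^G$ independent of $Y^e$, differentiate $E_Xf(\sqrt s\,Y^e+\sqrt{1-s}\,Y^G)$ in $s$, and integrate over $(0,1)$. This gives

$$\begin{aligned}|E_Xf(Y^e)-E_Xf(Y^G)|&\le C\sum_{a,b}\lambda_a\lambda_bE_X|\Theta_{ab}-E_XY_a^GY_b^G|\\&\le C\sum_{j'\ge j_n}(j')^{37}2^{-cj'}+C\delta_n\log^{38}n.\end{aligned}$$

Both bounds tend to zero uniformly in $\mathcal B$. Hence the total variation distance between the conditional laws of $Y+\xi$ and $Y^G+\xi$ tends to zero.

**Step 5: Coupling.** The two laws have densities that are measurable in $X$. Take their maximal coupling, and extend it by regular conditional distributions to $(\varepsilon,\xi)$ and $(\Gamma,G,\xi^G)$, where $\xi^G$ is the noise added to $Y^G$. Then $Y+\xi=Y^G+\xi^G$ w.p.a.1.

At every node of every level $j$, both noises are at most $j^{-3}$ in absolute value, outside an event of probability at most $C\sum_{j\ge j_n}j^{14}e^{-j^2/2}\to0$. Together with Step 2, this shows that w.p.a.1, at all levels,

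$$\max_{K\in\mathcal A\cap B_j}|U_K-\Gamma_K|\le4\Delta_j,\qquad\max_{K\in B_j}|S_K-S_K^G|\le4v_{2^j}^{1/2}j^{-3}. \tag{A.10}$$

The second bound proves the second part of (3.1).

Let $\widetilde K$ be the smallest maximizer of $\Psi_K=m_K+\Gamma_K$ over $\mathcal A$. Off $\mathcal E_n$, let $\widetilde K=\max\mathcal K_n$ and draw $G$ independently. Given $X$, the sequence $G$ is independent of $\Gamma$, and its law does not depend on $X$. So $G$ is independent of $(X,\widetilde K)$.

**Step 6: Stability of the maximizer.** The following is a quantitative version of the uniqueness argument for Gaussian maximizers in Kim and Pollard (1990).

For real numbers $z_l$, $K_*<l\le\max\mathcal A$, let $A=\sum_lz_lq_lq_l'$. By Cauchy–Schwarz,

$$\sum_iA_{ii}^2\le\sum_ih_{\bar Ki}\sum_lz_l^2q_{li}^2\le\delta_n^2\sum_lz_l^2.$$

The linear and quadratic parts of $U$ are uncorrelated, so

$$\mathrm{Var}_X\Big(\sum_lz_l(U_l-U_{l-1})\Big)\ge c\|\mathrm{off}(A)\|_F^2\ge c_0^2\sum_lz_l^2$$

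for a constant $c_0>0$. Thus $(\Gamma_K)$ has the law of $(c_0(W_K-W_{K_*})+\Gamma_K^\circ)$, with a Brownian motion $W$ and an independent Gaussian vector $\Gamma^\circ$.

Let $s<t$ be such that $\mathcal A$ meets both $[0,s]$ and $[t,\infty)$. In this representation,

$$\max_{K\ge t}\Psi_K-\max_{K\le s}\Psi_K \tag{A.11}$$

equals $c_0(W_t-W_s)$ plus an independent variable. Its density is therefore at most $C(t-s)^{-1/2}$, whatever the drift $m_K$.

At each level, split $[0,2^{j+1}]$ into $2j$ intervals $[s,t]$ of length $2^j/j$. The probability that (A.11) is at most $10\Delta_j$ in absolute value, for some level and some such interval, is at most

$$C\sum_{j\ge j_n}j\,\Delta_j(j/2^j)^{1/2}=C\sum_{j\ge j_n}j^{-3/2}\to0.$$

Now let $j$ be the level of $\widehat K\vee\widetilde K$. By (A.7) and (A.10), $\Psi_{\widehat K}\ge\Psi_{\widetilde K}-10\Delta_j$ w.p.a.1. If also $|\widehat K-\widetilde K|\ge2^{j+1}/j$, then one of the intervals of level $j$ lies between $\widehat K$ and $\widetilde K$. For that interval, (A.11) is at most $10\Delta_j$ in absolute value. Hence $|\widehat K-\widetilde K|\le2(\widehat K\vee\widetilde K)/j_n$ w.p.a.1. *Q.E.D.*

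### A.2 Proof of Corollary 3.1

Let $G^t(\pi)=G_{\lfloor\pi t\rfloor}$ for $\pi\in[\underline\pi/2,2]$. The inequality $\big\|f/\|f\|-f_*/\|f_*\|\big\|\le2\|f-f_*\|/\|f\|$ gives

$$E(G_L-G_K)^2\le C(v_L-v_K)/v_L,\qquad K<L.$$

Take an equally spaced grid $(\pi_s)$ of mesh $\delta$ on $[\underline\pi/2,2]$. Lemma 2 on each grid interval and Assumption 3.2(iv) give

$$P\Big(\sup_{|\pi-\pi'|\le\delta}|G^t(\pi)-G^t(\pi')|>z\Big)\le Cz^{-4}\max_s\frac{v_{\lfloor\pi_{s+1}t\rfloor}-v_{\lfloor\pi_st\rfloor}}{v_{\lfloor t\rfloor}}.$$

By (3.2), the right side vanishes as $t\to\infty$ and then $\delta\to0$. So $G^t$ is asymptotically equicontinuous. Also $G^t(1)\sim N(0,1)$, and $G^t\Rightarrow\mathbb T$ on $\Pi$ under the condition of part 2.

Apply Theorem 3.1 with $k_n=\lfloor\underline\pi\,\underline k_n\rfloor$, and put $t=a_n\widetilde K$. This variable diverges in probability and is independent of $G$. By conditioning on it, the three properties just stated hold for this random $t$. Finally, uniformly on $\Pi$,

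$$T_n(\widehat K_\pi)-\nu_n(\widehat K_\pi)=G^t(\pi\widehat K/\widetilde K)+o_p(1)=G^t(\pi)+o_p(1).\qquad\textit{Q.E.D.}$$

### A.3 Proof of Proposition 3.1

By (3.4),

$$\langle\sigma^2\omega_J,g_L-g_K\rangle=\sigma^2(x)v_J^{-1/2}(\theta_{J\wedge L}-\theta_{J\wedge K})+O(J^{-\gamma}\|g_L-g_K\|).$$

The first term vanishes if $J\le K$. Otherwise, (a) bounds it by $Cn^{-1/2}(J\wedge L)^{1/2-\gamma}$, and (b) bounds it by $C(J\wedge L)^{-\gamma}\|g_L-g_K\|$. Either bound gives Assumption 3.3.

For the last claim, consider for each $j$ the grid of positive multiples of $\lceil2^{3j/4}\rceil$ up to $2^{j+1}$. It contains at most $C2^{j/2}$ pairs $K'<L'$. By Chebyshev's inequality, for each pair the bound

$$|g_{L'}(x)-g_{K'}(x)|\le2^{3j/8}\|g_{L'}-g_{K'}\|$$

fails on a set of points $x$ of probability at most $2^{-3j/4}$. By Borel–Cantelli, for almost every $x$ it holds for all pairs once $j$ is large.

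Let $K<L$ with $2^j\le L<2^{j+1}$. Split $(K,L]$ into a grid interval, possibly empty, and at most two pieces of length at most $C2^{3j/4}$. If $\sup_l|\phi_l(x)|<\infty$, Cauchy–Schwarz on the short pieces gives

$$|\theta_L-\theta_K|\le C2^{3j/8}\|g_L-g_K\|.$$

When $v_L\asymp L$, this is (b) with $\gamma=1/8$. Cauchy–Schwarz also covers the finitely many remaining values of $L$. *Q.E.D.*

### A.4 Proof of Corollary 3.2

Let $f$ be the design density. Since $\|\Phi_K(t)\|$ is the supremum of $|p(t)|/\|p\|$ over polynomials of degree below $K$, comparison with Legendre polynomials gives $\zeta_K\lesssim K$. This verifies Assumption 3.2(ii) and (iii).

Let $b\in(0,1]$ be a Hölder exponent of $\sigma^2$. For $L\ge2l$, Jackson's theorem approximates $\sigma^2$ uniformly within $CL^{-b}$ by a polynomial of degree $L-l$. This gives Assumption 3.2(v), which is trivial for $L<2l$.

I use two classical facts. The first is $v_K/K\to\{\pi f(x)\sqrt{1-x^2}\}^{-1}$ for almost every $x$, where $\pi$ is here the circle constant (Máté, Nevai and Totik (1991)). It gives Assumption 3.2(iv) and (3.2). Assumption 3.1 then follows from Lemma 5(b).

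The second is Korous's theorem (Szegő (1975), Theorem 7.1.3). For a positive Lipschitz density, it bounds $|\phi_l(x)|$ by a constant times the sum of the absolute values of two consecutive orthonormal Legendre polynomials at $x$. Hence $\sup_l|\phi_l(x)|<\infty$ for $|x|<1$.

The Christoffel–Darboux formula now gives

$$E[(x_i-x)^2\omega_K(x_i)^2]\le\{\phi_K(x)^2+\phi_{K+1}(x)^2\}/v_K\lesssim K^{-1}.$$

By Jensen's inequality, (3.4) holds with $\gamma=b/2$. Proposition 3.1 gives Assumption 3.3 for almost every $x$.

By (3.4), $\Sigma(K,L)=(v_K/v_L)^{1/2}+o(1)$ for $L\ge K\to\infty$. The limiting covariance is therefore $(\pi_1/\pi_2)^{1/2}$ for $\pi_1\le\pi_2$. Apply Corollary 3.1 with $a_n=1$. *Q.E.D.*

### A.5 Proof of Proposition 3.2

Here $\phi_1=1$ and $\phi_l(t)=\sqrt2\cos((l-1)\pi t)$ for $l\ge2$, so $v_K=V_K=\zeta_K^2=2K-1$. Put $K_m=2^{2^m}$. Define $g_0$ by $\beta_1=\beta_2=0$ and

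$$\beta_l=K_m^{-5}\quad\text{for }K_{m-1}<l\le K_m,\ m\ge1.$$

Since $\beta_l\le l^{-5}$, we have $g_0\in C^3$, $0<c_K\lesssim K^{-9/2}$ and $|\bar\nu_n(K)|\lesssim\sqrt nK^{-9/2}$. With Lemma 5(b), this verifies the stated assumptions. It also gives $|\bar\nu_n(K)|\lesssim K^{1/2}$ on $[\bar K/2,\bar K]$.

Take $n=N^{10}$ with $N=K_m$, and put $k=K_{m-1}=\sqrt N$. Then $\bar K=N$ and $\sqrt n\beta_l=1$ for $k<l\le N$. The variables $\xi_l=q_l'\varepsilon$ are i.i.d. standard normal.

*The design.* Write $n^{-1/2}[\phi_1(X),\dots,\phi_N(X)]=[q_1,\dots,q_N]R$, with $R$ upper triangular with positive diagonal. Then $R'R=\widehat Q$ and $E\|\widehat Q-I\|_F^2\le4N^{-8}$. Consider the identity

$$R-(R')^{-1}=(R')^{-1}(\widehat Q-I).$$

The matrix $(R')^{-1}$ is lower triangular, and $|R_{ll}-1|\le|R_{ll}-R_{ll}^{-1}|$. It follows that $\|R-I\|_F=O_p(N^{-4})$. Also $E\|r_N(X)\|^2=O(N^{-8})$. Consequently

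$$\max_{k<l\le N}|q_l'g-1|=O_p(N^{-3}),\qquad q_k'g=N^{5/2}(1+o_p(1)).$$

Let $R_K$ be the leading $K\times K$ block of $R$. Uniformly in $K\le N$,

$$S_K=\Phi_K(0)'R_K^{-1}(\xi_1,\dots,\xi_K)'=\sqrt2\sum_{l\le K}\xi_l+O_p(1).$$

*The criterion.* Uniformly in $k\le K\le N$, we have $\|M_Ky-\varepsilon\|=O_p(\sqrt N)$, $\|D_K\|=O_p(N^{-9})$ and $d_{Ki}=2h_{Ki}(1+O_p(N^{-9}))$. Moreover $\sum_{K\le N}\mathrm{Var}_X(\sum_ih_{Ki}\varepsilon_i^2)=O_p(N^{-7})$. Hence $\mathrm{pen}_K=2K+o_p(1)$ uniformly on this range.

For $K<k$ we have $\mathrm{Cr}(K)\ge\|M_ky\|^2+(q_k'y)^2$, which exceeds $\mathrm{Cr}(k)$ w.p.a.1. So $\widehat K\ge k$ w.p.a.1. Uniformly in $k\le K\le N$,

$$\mathrm{Cr}(k)-\mathrm{Cr}(K)=\sum_{k<l\le K}(2\xi_l+\xi_l^2-1)+o_p(1).$$

*The limit.* The summands are centered, with variance $6$ and correlation $\sqrt{2/3}$ with $\xi_l$. Donsker's theorem for the pair of partial sums, together with the almost sure uniqueness and positivity of $\tau$, gives (3.5).

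Finally, $W(\pi_0)$ is centered and independent of $\tau$. So $E[W(\tau)/\sqrt\tau]=E[\{W(\tau)-W(\pi_0)\}/\sqrt\tau]>0$. *Q.E.D.*

### A.6 Proof of Corollary 4.1

Take $k_n=\lfloor\underline k_n\rfloor$. By Corollary 3.1, it suffices to show that $\nu_n(K)-\bar\nu_n(K)\xrightarrow{p}0$ and $\widehat V_K/V_K\xrightarrow{p}1$ uniformly on $[k_n,\bar K]$.

Put $\bar w_K=\sqrt n\,w_K/V_K^{1/2}$. For $K\in B_j$, (A.3) gives

$$|\nu_n(K)-\bar\nu_n(K)|=|\bar w_K'H_Kr_K(X)|\le Cj^2\rho_j,\qquad\sum_i\bar w_{Ki}^2(M_Kg)_i^2\le Cj^2\rho_j^2.$$

Both bounds vanish uniformly by (4.1).

The vector $\bar w_K$ is a bounded multiple of $H_Ku$, where $u=w_{N_j}/\|w_{N_j}\|$. For any partition of $\{1,\dots,N_j\}$, the numbers $\sum_I(H_Iu)_i^2$ are at most $\delta_n^2$ and sum to one over $i$. Hence Lemma 1 applies, with $b=C\delta_n^2$, to each of

$$\sum_i(H_{I_1}u)_i(H_{I_2}u)_i(\varepsilon_i^2-\sigma_i^2)\qquad\text{and}\qquad\big((H_{I_1}u)_i(H_{I_2}\varepsilon)_i\big)_{i\le n}.$$

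Since $\sum_jj^4\delta_n^2\to0$, both $\sum_i\bar w_{Ki}^2(\varepsilon_i^2-\sigma_i^2)$ and $\sum_i\bar w_{Ki}^2(H_K\varepsilon)_i^2$ are uniformly $o_p(1)$.

By (A.2), $\sum_i\bar w_{Ki}^2\sigma_i^2=1+O(\delta_n)$. The residual vector is $\varepsilon-H_K\varepsilon+M_Kg$, so the triangle inequality gives $\widehat V_K/V_K\xrightarrow{p}1$ uniformly. *Q.E.D.*

### A.7 Proof of Corollary 4.2

Since $c_K>0$ for all $K$, we have $K^\star\to\infty$. For a large constant $C_2$, let

$$\underline k_n=\min\{K:nc_K^2\le C_2K^\star\}\le K^\star.$$

If $\ell^m\underline k_n<K^\star$, then (4.2) gives $K^\star-1<nc_{K^\star-1}^2\le4^{-m}C_2K^\star$. This bounds $m$, so $\underline k_n\gtrsim K^\star$.

Take $K=k_n=\underline k_n-1$ and $L=K^\star$. Then $n\|g_L-g_K\|^2>(C_2-1)L$. By (A.2) and (A.4), $\|(H_L-H_K)g\|^2>C_0L$ on $\mathcal E_n$ when $C_2$ is large. Lemma 5(a) gives $\widehat K\ge\underline k_n$ w.p.a.1, so Assumption 3.1 holds with $\bar k_n=K_n^+$.

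For $K\ge\underline k_n$, (4.2) gives

$$\bar\nu_n(K)^2\lesssim nc_K^2/K\lesssim\underline k_n/K.$$

Thus Proposition 3.1(a) yields Assumption 3.3, and $\bar\nu_n(\widehat K_1)^2\lesssim1/a_n$ w.p.a.1. The result follows from Corollary 4.1. *Q.E.D.*
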